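# Tight Bounds for CUR Matrix Decomposition and the Nyström Approximation Built on Optimal Column Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUR matrix decomposition and the modified Nyström approximation usually begin with a column selection step. Wang and Zhang (2013) showed that any relative-error column selection algorithm, followed by adaptive sampling, gives a $(1+\epsilon)$ CUR decomposition with $O(k/\epsilon^2)$ rows. In this paper we determine how far this scheme can be improved when the column selection problem is solved *exactly*.

We prove that the optimal columns require $(\pi^2/4-o(1))k/\epsilon^2$ rows in the worst case, however the rows and the intersection matrix are chosen, and that adaptive sampling attains this constant. Other columns are known to require only $O(k/\epsilon)$ rows. Without adaptive sampling the cost is superpolynomial in $1/\epsilon$. Pairing the optimal $c$ columns with the optimal $c$ rows requires $c=k\,\epsilon^{-(1/2+o(1))\log_2(1/\epsilon)}$. The modified Nyström method for positive semidefinite matrices requires $c=k\,\epsilon^{-\log_2\log_2(1/\epsilon)+O(1)}$ optimal columns. A rank-$k$ approximation inside their span requires $c=k\,\epsilon^{-(1+o(1))/\epsilon}$. Each of these lower bounds is matched by an upper bound that does not depend on the size of the matrix.

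## 1. Introduction

A low-rank approximation made of actual columns and rows inherits the sparsity and the meaning of the data. Choosing columns and rows jointly is difficult, so most methods first solve a one-sided problem and then build on its solution. One would expect a better solution of the one-sided problem to give a better final approximation. We show that the best solution can be a poor starting point, and we measure how poor.

Let $A_k$ be a best rank-$k$ approximation to $A$. We call $\tilde A$ **$\epsilon$-accurate** if
$$\|A-\tilde A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

### 1.1 Optimal Column Selection

The column selection problem asks for a matrix $C$ of $c$ columns of $A$ that minimizes $\|A-CC^\dagger A\|_F$. We call a minimizer **optimal**, and define optimal rows in the same way. The problem is NP-hard (Shitov, 2021), although exact solvers have been developed (Arai et al., 2015).

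For optimal $C$, the projection $CC^\dagger A$ is $\epsilon$-accurate once $c\ge k/\epsilon+k-1$, and about $k/\epsilon$ columns are necessary (Guruswami and Sinop, 2012). This projection may have rank $c$. The algorithm of Boutsidis et al. (2014) has a different guarantee: its $O(k/\epsilon)$ columns span an $\epsilon$-accurate matrix of rank $k$.

### 1.2 The CUR Matrix Decomposition

A CUR decomposition approximates $A$ by $CUR$, where $R$ consists of $r$ rows of $A$. The best intersection matrix is $U=C^\dagger AR^\dagger$. There are two standard ways to obtain $C$ and $R$ from a column selection algorithm.

* **Separate selection.** The algorithm is run on $A$ and on $A^T$ (Stewart, 1999; Mahoney and Drineas, 2009; Cortinovis and Kressner, 2020). The usual analysis adds the two squared errors. For optimal columns and rows it gives the ratio $2+o(1)$, however many are selected.
* **Two-stage selection.** Wang and Zhang (2013, Corollary 7) add adaptively sampled rows. Their reduction accepts any relative-error column selection algorithm and uses $O(c/\epsilon)$ rows, which is $O(k/\epsilon^2)$.

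Boutsidis and Woodruff (2017) reduced the number of rows to the optimal $O(k/\epsilon)$ by using columns with the rank-$k$ guarantee. This leaves two questions. Is the extra factor $1/\epsilon$ necessary for the general reduction? Is adaptive sampling needed at all if the columns and the rows are each optimal?

### 1.3 The Modified Nyström Method

For symmetric $A$, the modified Nyström method is CUR with $R=C^T$ and $U=C^\dagger A(C^\dagger)^T$. With adaptive sampling, Wang and Zhang (2013) proved that $O(k/\epsilon^2)$ columns suffice, and Wang et al. (2016) obtained the tight order $k/\epsilon$. We ask how many *optimal* columns are needed, both for symmetric matrices and for symmetric positive semidefinite (SPSD) matrices.

### 1.4 Contributions and Outline

Table 1 summarizes our answers. To our knowledge, the best lower bound previously available for any of its rows was the $\Omega(k/\epsilon)$ bound that holds for all choices of columns.

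| Approximation | With optimal columns (this paper) | With suitably chosen columns and rows |
|---|---|---|
| CUR, rows chosen freely | $r=(\pi^2/4+o(1))\,k/\epsilon^2$ | $\Theta(k/\epsilon)$ |
| Modified Nyström, SPSD | $c=k\,\epsilon^{-\log_2\log_2(1/\epsilon)+O(1)}$ | $\Theta(k/\epsilon)$ |
| CUR with $c$ optimal rows; modified Nyström, symmetric | $c=k\,\epsilon^{-(1/2+o(1))\log_2(1/\epsilon)}$ | $\Theta(k/\epsilon)$ |
| Rank $k$ inside the column span | $c=k\,\epsilon^{-(1+o(1))/\epsilon}$ | $\Theta(k/\epsilon)$ |

*Table 1: Budgets that are necessary and sufficient for $\epsilon$-accuracy in the worst case. The first row assumes $k/\epsilon\ll c\le k\exp(\epsilon^{-1/3})$.*

In our normalization the analysis of Wang and Zhang gives $(4+o(1))k/\epsilon^2$ rows. Hence the row count of their reduction can be improved by a factor of at most $16/\pi^2\approx1.62$, even with an exact first stage and an arbitrary second stage.

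All the upper bounds come from one exchange bound (Theorem 3), and all the lower bounds come from one construction (Lemma 12).

Section 2 fixes notation, and Section 3 recalls the closest earlier results. Section 4 states our theorems, and Section 5 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2. Notation

Matrices are real, and from now on $\|\cdot\|$ is the Frobenius norm. We write $\sigma_t(X)$ for the $t$-th largest singular value of $X$, taken to be zero beyond the rank. We write $X_i$ for the truncation of a fixed SVD of $X$ to $i$ terms, and put
$$\tau_i=\|A-A_i\|^2,\qquad P=CC^\dagger,\qquad Q=R^\dagger R .$$
We use the standard identities
$$\min_U\|A-CUR\|^2=\|A-PAQ\|^2=\tau_k+\|A_k\|^2-\|PAQ\|^2, \tag{1}$$
$$\min_{\operatorname{rank}X\le i}\|A-CX\|^2=\|A-(PA)_i\|^2=\|A\|^2-\|(PA)_i\|^2 . \tag{2}$$
For $x,s\ge0$ let
$$\phi_x(s)=\frac{xs^2}{1+xs},\qquad \psi_x(s)=s-\phi_x(s)=\frac{s}{1+xs}.$$
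Both functions are nondecreasing in $s$. Moreover, $\phi_x(s)$ is convex in $s$, nondecreasing in $x$, and at most $\min\{s,xs^2\}$.

Throughout, $L=\log_2(1/\epsilon)$. All asymptotic statements about $\epsilon$, including "for small $\epsilon$", are uniform in $k\ge1$ and in the matrix.

## 3. Previous Work

### 3.1 The Column Selection Bound

The following lemma is the only nonelementary result used in our proofs.

**Lemma 1 (Guruswami and Sinop, 2012, Theorem 1.1).** *Let $B$ have $n$ columns, and let $1\le i\le j\le n$. One can find in polynomial time a matrix $\hat C$ of $j$ columns of $B$ such that*
$$\|B-\hat C\hat C^\dagger B\|^2\le\Big(1+\frac{i}{j-i+1}\Big)\|B-B_i\|^2 .$$

### 3.2 The Adaptive Sampling Algorithm

Let $R_1$ consist of rows of $A$, and let $B=A-AR_1^\dagger R_1$ have rows $b^{(i)}$. Adaptive sampling (Deshpande et al., 2006) draws $r_2$ rows of $A$ independently with probabilities $p_i=\|b^{(i)}\|^2/\|B\|^2$. It appends them to $R_1$ to form $R$.

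**Lemma 2 (Wang and Zhang, 2013, Theorem 5).** *For any matrix $C$ of columns of $A$,*
$$\mathbb E\|A-PAQ\|^2\le\|A-PA\|^2+\frac{\operatorname{rank}(C)}{r_2}\|B\|^2 .$$

For $k\ll c\ll r$, Lemmas 1 and 2 give the squared error ratio $1+(1+o(1))(k/c+c/r)$. The number of rows is smallest at $c\approx2k/\epsilon$, where $r\approx4k/\epsilon^2$. Boutsidis and Woodruff (2017) traced this cost to the factor $\operatorname{rank}(C)$ and avoided it by passing to a $k$-dimensional subspace of the column span.

### 3.3 Previous Lower Bounds

The known $\Omega(k/\epsilon)$ bounds use a low-rank signal spread evenly over many columns, each column carrying its own noise (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012; Boutsidis and Woodruff, 2017). Wang and Zhang (2013) use matrices of the same kind against the standard Nyström method. Spectra with several scales appear in the column selection lower bounds of Dereziński et al. (2020).

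We borrow both ideas. The new ingredient is a set of special columns whose span can only be given up in a prescribed order. This lets us control which subset is optimal.

## 4. Main Results

Section 4.1 gives the exchange bound. Sections 4.2 and 4.3 treat CUR and the modified Nyström method, Section 4.4 treats rank-$k$ approximation, and Section 4.5 discusses approximate solutions.

### 4.1 The Exchange Bound

An optimal subset need not capture the leading singular directions. The next theorem shows that whatever it misses must be compensated further down the spectrum.

**Theorem 3 (The Exchange Bound).** *Let $C$ consist of $c$ columns of $A$, and suppose that $\|A-PA\|^2$ exceeds its minimum over all sets of $c$ columns by at most $\xi$. Let $1\le i\le j\le c$ and $\kappa=i/(j-i+1)$. Then*
$$\|A-(PA)_{i+j}\|^2\le(1+\kappa)\tau_i+\xi, \tag{3}$$
$$\|(I-P)A_p\|^2\le(1+\kappa)\tau_i-\tau_{p+j}+\xi\qquad\text{for all }p\ge i. \tag{4}$$

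### 4.2 Optimal Columns for CUR Matrix Decomposition

We first allow any choice of rows. Define
$$h=h(k,c,r)=\frac kc+\sqrt{\frac kr}\,\arctan\frac{c}{\sqrt{kr}}=\frac kc+\int_0^c\frac{k\,dx}{x^2+kr}.$$
Since $k/c=\int_c^\infty kx^{-2}dx$, we have
$$\max\Big\{\frac kc,\ \frac\pi2\sqrt{\frac kr}\Big\}\le h\le\frac kc+\frac\pi2\sqrt{\frac kr}. \tag{5}$$

**Theorem 4 (Two-Stage Selection).** *The following hold as $h\to0$, uniformly in $k,c,r$.*

1. *Let $C$ be $c$ optimal columns of any matrix $A$. Select $r_1=\lceil\sqrt{kr}\rceil$ rows by Lemma 1 and $r-r_1$ rows by adaptive sampling. Then*
$$\mathbb E\|A-PAQ\|^2\le\big(1+(1+o(1))h\big)\tau_k .$$
2. *If $c\le k\exp(h^{-1/2})$, there is a matrix $A$ with $\tau_k>0$ and a unique optimal set $C$ of $c$ columns such that, for every $R$ with at most $r$ rows and every $U$,*
$$\|A-CUR\|^2\ge\big(1+(1-o(1))h\big)\tau_k .$$

Replacing $\arctan x$ by $x$ turns $h$ into $k/c+c/r$. Thus the bound of Wang and Zhang is asymptotically exact when $k\ll c\ll\sqrt{kr}$. For larger $c$ their bound grows, whereas $h$ decreases to $\frac\pi2\sqrt{k/r}$.

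**Corollary 5 (The Number of Rows).** *Fix $\eta\in(0,1)$ and let $\epsilon$ be small.*

1. *If $c\ge k/(\eta\epsilon)$ and $r\ge\frac{1+\eta}{(1-\eta)^2}\cdot\frac{\pi^2k}{4\epsilon^2}$, then any $c$ optimal columns extend to an $\epsilon$-accurate CUR decomposition with at most $r$ rows.*
2. *If $k/\epsilon\le c\le k\exp(\epsilon^{-1/3})$ and $r\le(1-\eta)\frac{\pi^2k}{4\epsilon^2}$, then for some matrix the optimal columns have no such extension.*

We now replace the second stage by exact row selection.

**Theorem 6 (Separate Selection).** *There is an absolute constant $b$ such that the following hold for small $\epsilon$ and all $c,r\ge k$.*

1. *If $\log_2(\min\{c,r\}/k)\ge\frac12L^2+bL\log_2L$, then $PAQ$ is $\epsilon$-accurate for every $A$, every optimal $C$, and every optimal $R$.*
2. *If $\log_2(\max\{c,r\}/k)\le\frac12L^2-bL$, there is a matrix whose optimal $C$ and optimal $R$ are unique and for which no $U$ makes $CUR$ $\epsilon$-accurate. The matrix is symmetric when $c=r$.*

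**Remark.** For $c=r$, the worst-case squared error ratio of separate selection is therefore
$$1+2^{-(1+o(1))\sqrt{2\log_2(c/k)}} .$$
The factor $2$ in the usual analysis does disappear, but more slowly than any power of $k/c$.

The exponent has a simple source. If the columns and rows capture almost nothing in common, each side can capture only about half of the leading spectral mass. By the exchange bound, an optimal subset can afford this only if the mass doubles from one scale of the spectrum to the next. It starts at $\epsilon$, so it can double about $L$ times. A scale of mass $x$ can be about $1/x$ times longer than its predecessor, and the product of these ratios is about $2^{L^2/2}$.

### 4.3 Optimal Columns for the Nyström Approximation

If $A$ is symmetric and $C$ is optimal, then $C^T$ is an optimal set of rows. So Theorem 6 with $c=r$ settles the modified Nyström method for symmetric matrices. For SPSD matrices the threshold is smaller, but still superpolynomial.

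**Theorem 7 (The Modified Nyström Method).** *There is an absolute constant $b$ such that the following hold for small $\epsilon$ and all $c\ge k$.*

1. *If $\log_2(c/k)\ge L\log_2L+bL$, then $PAP$ is $\epsilon$-accurate for every SPSD matrix $A$ and every optimal $C$.*
2. *If $\log_2(c/k)\le L\log_2L-bL$, there is an SPSD matrix with a unique optimal $C$ for which no $U$ makes $CUC^T$ $\epsilon$-accurate.*

### 4.4 Optimal Columns for Rank-$k$ Approximation

The method of Boutsidis and Woodruff needs a good rank-$k$ approximation inside the column span. Optimal columns are guaranteed to contain one only when there are exponentially many of them.

**Theorem 8 (Rank-$k$ Approximation).** *Fix $\eta\in(0,1)$, let $\epsilon$ be small, and let $c\ge k$.*

1. *If $\log_2(c/k)\ge(1+\eta)L/\epsilon$, then $(PA)_k$ is $\epsilon$-accurate for every $A$ and every optimal $C$.*
2. *If $\log_2(c/k)\le(1-\eta)L/\epsilon$, there is a matrix with a unique optimal $C$ for which no $CX$ of rank at most $k$ is $\epsilon$-accurate.*

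**Remark.** The standard Nyström approximation of $G=A^TA$ on the same column indices is $A^TPA$. Its nuclear norm error is $\|A-PA\|^2$, and that of its rank-$k$ truncation is $\|A-(PA)_k\|^2$. Hence Theorem 8 also gives the nuclear norm threshold for the rank-restricted Nyström method (Wang et al., 2019) when the columns minimize the untruncated error.

### 4.5 Discussion of Approximate Solutions

The threshold for separate selection does not depend on solving the one-sided problems exactly. Call a set of columns or rows *nearly optimal* if its squared projection error is at most $1+\epsilon/8$ times the minimum for its size.

**Theorem 9 (Nearly Optimal Subsets).** *Part 1 of Theorem 6 holds for all nearly optimal $C$ and $R$. For the matrix in part 2, no nearly optimal $C$ and $R$ admit an $\epsilon$-accurate CUR decomposition.*

Our lower bounds are worst-case statements, and the matrices we construct are large and have ill-conditioned optimal subsets. They do not apply to algorithms that enforce the rank-$k$ guarantee, such as the one that Wang and Zhang use in their concrete CUR algorithm.

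## 5. Conclusion

We have determined the worst-case cost of building CUR and Nyström approximations on optimal column subsets. The $k/\epsilon^2$ rows in the reduction of Wang and Zhang are necessary, and the sharp constant is $\pi^2/4$. Optimal columns and optimal rows do reach relative error without adaptive sampling, but only at a budget superpolynomial in $1/\epsilon$. The projection error $\|A-CC^\dagger A\|$ is thus an inadequate objective for the first stage: minimizing it can force the leading singular directions out of the selected span.

## Appendix A. Proofs of the Upper Bounds

We repeatedly use that different blocks of the SVD of $A$ have orthogonal row spaces. For example, $\|XA\|^2=\|XA_i\|^2+\|X(A-A_i)\|^2$ for every $X$.

### A.1 The Proof of Theorem 3

Delete any $j$ columns from $C$, and let $P'$ project onto the span of the rest. Then $\Delta=P-P'$ is an orthogonal projector of rank at most $j$.

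Apply Lemma 1 to $B=(I-P')A$, and add the corresponding $j$ columns of $A$ to the retained columns. The new set has at most $c$ columns, and its residual is the residual of $B$ in Lemma 1. Therefore
$$\begin{aligned}\|(I-P)A\|^2-\xi&\le(1+\kappa)\|B-B_i\|^2\le(1+\kappa)\|(I-P')(A-A_i)\|^2\\&\le\|(I-P)(A-A_i)\|^2+\|\Delta(A-A_i)\|^2+\kappa\tau_i .\end{aligned}$$
Cancelling the first term on the right gives
$$\|(I-P)A_i\|^2\le\|\Delta(A-A_i)\|^2+\kappa\tau_i+\xi. \tag{6}$$

Let $P''$ project onto $\operatorname{range}(\Delta)+\operatorname{range}(PA_i)$. This is a subspace of $\operatorname{range}(P)$ of dimension at most $i+j$. By (6),
$$\|(PA)_{i+j}\|^2\ge\|P''A\|^2\ge\|PA_i\|^2+\|\Delta(A-A_i)\|^2\ge\|A_i\|^2-\kappa\tau_i-\xi .$$
Together with (2), this proves (3).

For (4), add $\|(I-P)(A_p-A_i)\|^2$ to both sides of (6). Since $I-P$ and $\Delta$ have orthogonal ranges,
$$\|(I-P)A_p\|^2\le\|A_p-A_i\|^2+\|\Delta(A-A_p)\|^2+\kappa\tau_i+\xi .$$
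The first term on the right equals $\tau_i-\tau_p$. The second is at most $\tau_p-\tau_{p+j}$, because $\operatorname{rank}\Delta\le j$. ∎

The remaining upper bounds are trivial when $\tau_k=0$. In the rest of this appendix we scale $A$ so that $\tau_k=1$, and we put
$$F(i)=1-\tau_i\qquad(i\ge k).$$
This function is nondecreasing, with $F(k)=0$ and $F\le1$. For $k\le i\le j\le c$ and $p\ge i$, inequality (4) gives
$$\|(I-P)A_p\|^2\le F(p+j)-F(i)+\frac{i}{j-i+1}+\xi. \tag{7}$$

### A.2 The Proof of Theorem 4(1)

We sharpen Lemma 2 by shrinking the unbiased estimator used by Deshpande et al. (2006) and Wang and Zhang (2013).

**Lemma 10.** *In the setting of Lemma 2, let $x>0$ satisfy $\|B\|^2/r_2\le1/x$, and put $s_t=\sigma_t^2(PA)$. Then $\mathbb E\|PAQ\|^2\ge\sum_t\phi_x(s_t)$.*

**Proof.** We may assume $B\ne0$. Let $u$ be a left singular vector of $PA$ with squared singular value $s>0$. Then $u^TPA=u^TA$ and $\|u^TA\|^2=s$. If $i_1,\dots,i_{r_2}$ are the sampled indices, the vector
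$$z=u^TAR_1^\dagger R_1+\frac1{r_2}\sum_{l}\frac{u_{i_l}}{p_{i_l}}\,b^{(i_l)}$$
lies in the row space of $R$. It satisfies $\mathbb Ez=u^TA$ and $\mathbb E\|z-u^TA\|^2\le\|B\|^2/r_2\le1/x$. With $\beta=xs/(1+xs)$ we obtain
$$\mathbb E\|u^TA(I-Q)\|^2\le\mathbb E\|u^TA-\beta z\|^2\le(1-\beta)^2s+\beta^2/x=\psi_x(s).$$
Thus $\mathbb E\|u^TPAQ\|^2\ge\phi_x(s)$. Summing over $u$ proves the lemma. ∎

By (5), $k/c\le h$ and $k/r\le h^2$. Lemma 1 with $i=k$ gives $\|B\|^2\le1+o(1)$. (If $A$ has fewer than $r_1$ rows, take them all.) So Lemma 10 applies with some $x=(1+o(1))r$.

By (2) and (3) with $i=k$ and $j=k+l$,
$$d_l:=\sum_{t\le2k+l}s_t-\|A_k\|^2+\frac{k}{l+1}\ \ge\ 0\qquad(0\le l\le c-k).$$
For $1\le l\le c-k$ put $w_l=k/(l(l+1))$, so that $s_{2k+l}-w_l=d_l-d_{l-1}$. Put $\omega_l=\phi_x'(w_l)$ for these $l$, together with $\omega_0=1$ and $\omega_{c-k+1}=0$. The sequence $\omega_l$ is nonincreasing.

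Use $\phi_x(s)\ge s-1/x$ for the first $2k$ terms, and the tangent at $w_l$ for term $2k+l$. Summation by parts gives
$$\sum_t\phi_x(s_t)\ge\|A_k\|^2-k-\frac{2k}x+\sum_{l=1}^{c-k}\phi_x(w_l)+\sum_{l=0}^{c-k}(\omega_l-\omega_{l+1})d_l .$$
The last sum is nonnegative. Also $\sum_lw_l=k-k/(c-k+1)$ and $\psi_x(w_l)=k/(l(l+1)+kx)$. By (1) and Lemma 10,
$$\mathbb E\|A-PAQ\|^2\le1+\frac k{c-k+1}+\frac{2k}x+\int_0^c\frac{k\,dy}{y^2+kx}=1+(1+o(1))h. \qquad∎$$

Corollary 5(1) follows, since under its assumptions (5) gives $h\le\big(\eta+(1-\eta)/\sqrt{1+\eta}\big)\epsilon$.

### A.3 The Proof of the Upper Bounds in Theorems 6 and 9

**Lemma 11.** *For all orthogonal projectors $P,Q$ and all $p\geq1$,*
$$\|A-PAQ\|^2\le\|(I-P)A_p\|^2+\|A_p(I-Q)\|^2+2\tau_p-\tau_{2p}.$$

**Proof.** Put $E=A-A_p$ and $X=(I-P)A_p(I-Q)$. We have
$$A_p-PA_pQ=(I-P)A_p+A_p(I-Q)-X,$$
and this matrix has squared norm $\|(I-P)A_p\|^2+\|A_p(I-Q)\|^2-\|X\|^2$. Its first two summands are orthogonal to $E$. Hence
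$$\|A-PA_pQ\|^2=\|(I-P)A_p\|^2+\|A_p(I-Q)\|^2+2\tau_p-\|E+X\|^2 .$$
Since $\operatorname{rank}X\le p$, we have $\|E+X\|^2\ge\tau_{2p}$. Finally, $\|A-PAQ\|\le\|A-PA_pQ\|$. ∎

Let $C$ and $R$ be nearly optimal, and suppose that $PAQ$ is not $\epsilon$-accurate. We may assume $c,r\ge2k$. The optimal squared errors are then at most $2$ by Lemma 1, so (7) holds for both columns and rows with $\xi=\epsilon/4$.

Take $p=j$ in (7) and in Lemma 11. For $k\le i\le j\le\min\{c,r\}$ we get
$$\epsilon<3F(2j)-2F(j)-2F(i)+\frac{2i}{j-i+1}+\frac\epsilon2 .$$
In terms of $Y=F+\epsilon/2$, this reads
$$Y(2j)>\frac23Y(j)+\frac23\Big(Y(i)-\frac i{j-i+1}\Big). \tag{8}$$

Suppose $Y(i)\ge y>0$, and let $j_0=i(1+\lceil L/y\rceil)$. For $j\ge j_0$, the bracket in (8) is at least $y(1-1/L)$. Let $w=\lceil2\log_2L\rceil$, so that $(2/3)^w\le1/L$. If $2^wj_0\le\min\{c,r\}$, then applying (8) at $j=j_0,2j_0,\dots,2^{w-1}j_0$ gives
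$$Y(2^wj_0)\ge2y(1-1/L)^2 .$$

Accordingly, define
$$y_\ell=\frac\epsilon2\big(2(1-1/L)^2\big)^\ell,\qquad i_0=k,\qquad i_{\ell+1}=2^w\big(1+\lceil L/y_\ell\rceil\big)i_\ell .$$
By induction, $Y(i_\ell)\ge y_\ell$ as long as $i_\ell\le\min\{c,r\}$.

Let $\Lambda=\lceil L\rceil+5$. For small $\epsilon$ we have $(1-1/L)^{2\Lambda}\ge1/8$, so $y_\ell\ge2^{\ell-L-4}$ for $\ell\le\Lambda$. In particular $y_\Lambda\ge2$, which exceeds every value of $Y$. Therefore $\min\{c,r\}<i_\Lambda$, and
$$\log_2(i_\Lambda/k)\le\sum_{\ell<\Lambda}\big(\max\{L-\ell,0\}+O(\log L)\big)=\tfrac12L^2+O(L\log L). \qquad∎$$

### A.4 The Proof of Theorem 7(1)

Write $A=\sum_t\sigma_tu_tu_t^T$, and put
$$\pi_t=u_t^TPu_t,\qquad\delta=\|(I-P)A_k\|^2=\sum_{t\le k}\sigma_t^2(1-\pi_t).$$
Because $A$ is SPSD, $\|PAP\|^2=\sum_{s,t}\sigma_s\sigma_t(u_s^TPu_t)^2\ge\sum_t\sigma_t^2\pi_t^2$. Hence
$$\|A-PAP\|^2\le1+2\delta-\sum_{t>k}\sigma_t^2\pi_t^2 .$$

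Suppose that $PAP$ is not $\epsilon$-accurate. Then $\delta>\epsilon/2$ and $\sum_{t>k}\sigma_t^2\pi_t^2\le2\delta$. For $p>k$, the Cauchy–Schwarz inequality gives
$$\|(I-P)A_p\|^2=\delta+F(p)-\sum_{k<t\le p}\sigma_t^2\pi_t\ge\delta+F(p)-\sqrt{2\delta F(p)} .$$
The singular values are nonincreasing, so $F(p+j)-F(p)\le jF(p)/(p-k)$. Thus (7) yields
$$\delta+F(i)\le\sqrt{2\delta F(p)}+\frac{jF(p)}{p-k}+\frac i{j-i+1}. \tag{9}$$

Suppose $\delta+F(i)\ge\delta y$ with $y\ge1$. Take $j=i(1+\lceil24/\epsilon\rceil)$ and $p=k+\lceil4y\rceil j$, so that $p\le156\,yi/\epsilon$. If $p\le c$, then $F(p)\ge\delta y^2/3$. Indeed, otherwise the right side of (9) would be at most
$$\delta y\Big(\sqrt{\tfrac23}+\tfrac1{12}+\tfrac1{12}\Big)<\delta y .$$

Start from $i_0=k$ and $y_0=1$, and let $y_{\ell+1}=1+y_\ell^2/3$. We obtain indices with $i_{\ell+1}\le156\,y_\ell i_\ell/\epsilon$ such that $\delta+F(i_\ell)\ge\delta y_\ell$ as long as $i_\ell\le c$.

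Let $\Lambda$ be the first index with $y_\Lambda\ge3/\epsilon$. Since $\delta+1<3\delta/\epsilon$, we must have $c<i_\Lambda$. From $y_{\ell+1}\ge y_\ell+1/4$ we get $y_{20}\ge6$. From $y_{\ell+1}/3\ge(y_\ell/3)^2$ we then get $\Lambda\le\log_2L+21$.

Finally, $y_\ell\le3y_{\ell+1}/y_\ell$, so $\prod_{\ell<\Lambda}y_\ell\le3^\Lambda y_\Lambda\le4\cdot3^\Lambda/\epsilon^2$. Therefore
$$c/k<4\epsilon^{-2}(468/\epsilon)^\Lambda\le2^{L\log_2L+O(L)}. \qquad∎$$

### A.5 The Proof of Theorem 8(1)

We have $\|A-(PA)_k\|^2\le\|A-PA_k\|^2=1+\|(I-P)A_k\|^2$. So if $(PA)_k$ is not $\epsilon$-accurate, then $\|(I-P)A_i\|^2>\epsilon$ for every $i\ge k$.

Apply (7) with $p=i$ and $j=i(1+\lceil L/\epsilon\rceil)$. Whenever $j\le c$, it gives
$$F(i+j)-F(i)>\epsilon(1-1/L).$$
Since $F\le1$, the step $i\mapsto i+j$ cannot be taken $\Lambda=\lceil\epsilon^{-1}(1-1/L)^{-1}\rceil$ times from $i=k$. Hence
$$c/k<\big(2+\lceil L/\epsilon\rceil\big)^\Lambda=2^{(1+o(1))L/\epsilon}. \qquad∎$$

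## Appendix B. Proofs of the Lower Bounds

Appendix B.1 reduces the construction of a matrix with a prescribed optimal subset to a family of scalar inequalities. The later subsections verify these inequalities in four cases.

### B.1 Construction of the Adversarial Cases

A **template** is a symmetric matrix $K\in\mathbb R^{d\times d}$ together with orthonormal vectors $f_1,\dots,f_\nu\in\mathbb R^d$, such that $K^2$ is diagonal and each $Kf_t$ has at most one nonzero entry. Put $g_t=\|Kf_t\|^2$. For $0\le j\le c\le\nu$ define
$$\Pi_{j,c}=\sum_{j<t\le c}f_tf_t^T,\qquad D_{j,c}=K(I-\Pi_{j,c})K,\qquad\Gamma_c(j)=\sum_{t\le j}g_t-\operatorname{tr}\phi_j(D_{j,c}).$$
The matrix $D_{j,c}$ is diagonal, and $0\preceq D_{j,c}\preceq K^2$. We call the template **$c$-rigid** if $\Gamma_c(j)>0$ for $1\le j\le c$.

In the matrix built below, giving up *any* $j$ special columns loses the directions $f_1,\dots,f_j$. The $j$ columns that replace them gain at most $\operatorname{tr}\phi_j(D_{j,c})$. Rigidity says that every such exchange is a net loss.

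**Lemma 12.** *Fix a template and integers $k\ge1$, $1\le c\le\nu$, and $0\le c'\le\nu$. For every large power of two $N$ there is a matrix $A\in\mathbb R^{(N+c')\times(N+c)}$ with the properties below. Call its first $N$ columns and rows ordinary and the others special, and let $P_*$ project onto the span of the special columns. The terms $o_N(1)$ tend to zero as $N\to\infty$, uniformly over the subsets considered.*

*(a) We have $\|A_k\|^2=\|K_k\|^2+o_N(1)$ and $\tau_k=1+\|K-K_k\|^2+o_N(1)$. If $c'=c$, then $A$ is symmetric, and it is SPSD when $K$ is.*

*(b) Any $c$ columns, of which $j$ are ordinary, satisfy*
$$\|A-PA\|^2\ge\|A-P_*A\|^2+\Gamma_c(j)-o_N(1).$$
*In particular, if the template is $c$-rigid and $N$ is large, the special columns are the unique optimal set. The same statements hold for sets of $c'$ rows.*

*(c) Any $c$ columns and $c'$ rows, of which $j$ and $j'$ respectively are ordinary, satisfy*
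$$\|PAQ\|\le\|\Pi_{j,c}K\Pi_{j',c'}\|+\sqrt{\operatorname{tr}\phi_j(K^2)}+\sqrt{\operatorname{tr}\phi_{j'}(K^2)}+o_N(1).$$

*(d) Suppose that $c'=0$, that $K$ is diagonal, and that the $f_t$ are coordinate vectors. Then $\|(P_*A)_k\|^2\le k\max_tg_t+o_N(1)$. For fixed $r$, any set of at most $r$ rows satisfies*
$$\|P_*AQ\|^2\le\sum_{t\le c}\phi_r(g_t)+o_N(1).$$

**Proof.** Let $H\in\mathbb R^{N\times d}$ consist of $d$ columns of a normalized Hadamard matrix. Thus $H^TH=I$, and every entry of $H$ is $\pm N^{-1/2}$. Put
$$M=HKH^T+N^{-1/2}I_N .$$
This matrix is invertible for large $N$. Moreover, $\|M\|^2\to1+\|K\|^2$ and $\|M_k\|^2\to\|K_k\|^2$.

*Step 1: ordinary columns.* Fix $j$. Let $\Pi$ be $\Pi_{j,c}$ or $0$, and let $D=K(I-\Pi)K$. Let $E\in\mathbb R^{N\times j}$ consist of $j$ distinct coordinate vectors. The matrix $Z=\sqrt N H^TE$ has entries $\pm1$, and $\sqrt N ME=HKZ+E$. Put
$$W=(I-H\Pi H^T)(HKZ+E).$$
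Since $H^TE=o_N(1)$, we have
$$W^TW=I+Z^TDZ+o_N(1),\qquad W^THK=Z^TD+o_N(1).$$
In particular, $W$ has full column rank. Let $P^\circ$ project onto its range. The projector onto $\operatorname{range}(H\Pi)+\operatorname{range}(ME)$ is then the orthogonal sum $H\Pi H^T+P^\circ$.

Put $X=D^{1/2}Z$, and note that $(XX^T)_{ii}=jD_{ii}$. For every $i$,
$$\begin{aligned}\|P^\circ HKe_i\|^2&=D_{ii}\big[X(I+X^TX)^{-1}X^T\big]_{ii}+o_N(1)\\&=D_{ii}\big(1-[(I+XX^T)^{-1}]_{ii}\big)+o_N(1)\\&\le\phi_j(D_{ii})+o_N(1).\end{aligned}\tag{10}$$
The last step uses $(G^{-1})_{ii}\ge1/G_{ii}$ for positive definite $G$.

*Step 2: special columns.* Consider the curve $v(s)=\sum_{t=1}^cs^{c-t}Hf_t$. For $\zeta>0$ let
$$V=[v(\zeta),v(2\zeta),\dots,v(c\zeta)].$$
Any $c-j$ columns of $V$ span the same space as their successive divided differences of orders $0,\dots,c-j-1$. As $\zeta\to0$, these divided differences tend to the Taylor coefficients $Hf_c,\dots,Hf_{j+1}$.

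By Step 1, these limits and any $j$ columns of $M$ are linearly independent. So the projector onto the span of $j$ columns of $M$ and $c-j$ columns of $V$ tends to $H\Pi_{j,c}H^T+P^\circ$.

Define $V'$ in the same way, with $c'$ in place of $c$. For given $N$ there are finitely many subsets. We fix $\zeta$ so that, for both $V$ and $V'$, all the subsets just described are linearly independent and their projectors are within $1/N$ of the limits.

*Step 3: the matrix.* For $\theta>0$ let
$$A=\begin{bmatrix}M&\theta V\\ \theta V'^T&\theta^2V'^TM^{-1}V\end{bmatrix}=\begin{bmatrix}I&\theta M^{-1}V'\end{bmatrix}^TM\begin{bmatrix}I&\theta M^{-1}V\end{bmatrix}.$$
We identify matrices with their extensions by zeros. As $\theta\to0$, the matrix $A$ tends to $M$, and the special columns divided by $\theta$ tend to the columns of $V$. The rows behave in the same way.

Projectors depend continuously on linearly independent spanning vectors. So we can fix $\theta$ such that $\|A-M\|\le1/N$ and every set of $c$ columns, of which $j$ are ordinary, satisfies
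$$P=H\Pi_{j,c}H^T+P^\circ+o_N(1). \tag{11}$$
We require the same for sets of $c'$ rows. We also require that the projector of every set of ordinary rows be within $1/N$ of that of the corresponding rows of $M$. Part (a) is now clear.

*Step 4: the estimates.* Since $P$ has rank $c$, we have $\|N^{-1/2}P\|=o_N(1)$. Thus $PA=PHKH^T+o_N(1)$. By (10) and (11),
$$\|PA\|^2\le\sum_{j<t\le c}g_t+\operatorname{tr}\phi_j(D_{j,c})+o_N(1),\qquad P_*A=H\Pi_{0,c}KH^T+o_N(1).$$
The second relation gives $\|P_*A\|^2=\sum_{t\le c}g_t+o_N(1)$, and (b) follows.

For (c), insert (11) and its analogue for rows into $PHKH^TQ$. The triangle inequality gives the bound
$$\|\Pi_{j,c}K\Pi_{j',c'}\|+\|P^\circ HK\|+\|Q^\circ HK\|+o_N(1),$$
and (10) bounds the second and third terms.

For (d), the nonzero singular values of $\Pi_{0,c}K$ are among the $\sqrt{g_t}$. Also $\|P_*AQ\|^2=\sum_{t\le c}\|QHKf_t\|^2+o_N(1)$. All rows are ordinary here, so (10) applies with $\Pi=0$. ∎

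In each application we first fix the template and then take $N$ sufficiently large. We use two kinds of templates.

**Diagonal templates.** Given $\delta>0$ and $g_1,\dots,g_c>0$, let $K$ be diagonal, with $k$ entries $\sqrt{\delta/k}$ followed by $\sqrt{g_1},\dots,\sqrt{g_c}$. Let $f_t=e_{k+t}$ and $a=k/\delta$. Then
$$\Gamma_c(j)=\sum_{t\le j}\psi_j(g_t)-\frac{\delta j}{a+j},\qquad\|K_k\|^2\ge\delta,\qquad\|K-K_k\|^2\le\sum_tg_t. \tag{12}$$

**Layered templates.** Here $K$ is block diagonal, with *levels* $K^{(0)},\dots,K^{(\Lambda)}$. Put $\mu_\ell=\operatorname{tr}\big((K^{(\ell)})^2\big)$ and $q_\ell=\operatorname{tr}\big((K^{(\ell)})^4\big)$. Level $0$ may be empty and contains none of the vectors $f_t$. Each level $\ell\ge1$ contains $n_\ell$ of them, all with $g_t=\gamma_\ell=x_\ell/n_\ell$. The vectors are listed in order of level.

Suppose that $f_j$ lies in level $\ell$. Then $\sum_{t\le j}g_t=\sum_{1\le i<\ell}n_i(\gamma_i-\gamma_\ell)+j\gamma_\ell$. Use $\phi_j(s)\le s$ on the levels up to $\ell-2$, and $\phi_j(s)\le js^2$ on the others. For every $c\ge j$ this gives
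$$\Gamma_c(j)\ge\Big[\sum_{1\le i<\ell}n_i(\gamma_i-\gamma_\ell)-\sum_{0\le i\le\ell-2}\mu_i\Big]+j\Big[\gamma_\ell-\sum_{i\ge\ell-1}q_i\Big]. \tag{13}$$

### B.2 The Proof of Theorem 4(2)

Let $h$ be small. We use a diagonal template with $\delta=h^{0.9}$. Put $J=kh^{-1.5}$ and $\alpha=3h^{0.3}$, and define
$$w_t=\frac{k}{(a+t-1)(a+t)},\qquad v_t=\begin{cases}0&\text{if }c\le J,\\ 3\delta/(t+J)&\text{if }c>J,\end{cases}\qquad g_t=\max\{(1+\alpha)w_t,\ v_t\}.$$
The first sequence telescopes:
$$\sum_{t\le j}w_t=\frac ka-\frac k{a+j}=\frac{\delta j}{a+j}.$$

*Rigidity.* If $j\le J$, then $j(1+\alpha)w_t\le2Jk/a^2=2h^{0.3}<\alpha$. Hence $\psi_j(g_t)>w_t$, and $\Gamma_c(j)>0$ by (12). If $J<j\le c$, then
$$\sum_{t\le j}\psi_j(g_t)\ge\sum_{t\le j}\frac{3\delta}{t+J+3\delta j}\ge\frac{3\delta}{2+3\delta}>\delta,$$
and again $\Gamma_c(j)>0$.

*The error.* Apply Lemma 12 with $c'=0$. The assumption on $c$ gives
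$$\sum_tg_t\le2\delta+3\delta\ln(1+c/J)=O(h^{0.4}),$$
so $\tau_k=1+o(1)$. By (1) and Lemma 12(d), it remains to show that $\delta-\sum_t\phi_r(g_t)\ge(1-o(1))h$.

We have $\phi_r((1+\alpha)w)\le(1+\alpha)^2\phi_r(w)\le\phi_r(w)+3\alpha w$. Therefore
$$\sum_t\phi_r(g_t)\le\sum_t\phi_r(w_t)+3\alpha\delta+r\sum_tv_t^2 .$$
Here $3\alpha\delta=9h^{1.2}$. The last term vanishes unless $c>J$. In that case $k/c<h^{1.5}$, so (5) gives $r=O(k/h^2)$, and the term is at most $9r\delta^2/J=O(h^{1.3})$.

For the main term,
$$\begin{aligned}\delta-\sum_{t\le c}\phi_r(w_t)&=\frac k{a+c}+\sum_{t\le c}\psi_r(w_t)\ge\frac k{a+c}+\sum_{t=1}^c\frac{k}{(a+t)^2+kr}\\&\ge\frac k{a+c}+\int_0^c\frac{k\,dx}{x^2+kr}-\frac{a+1}r .\end{aligned}$$
By (5), $a/c\le h^{0.1}$ and $(a+1)/r\le2h^{1.1}$. So the right side is $(1-o(1))h$. ∎

For Corollary 5(2), apply this result with $r=\lfloor(1-\eta)\pi^2k/(4\epsilon^2)\rfloor$. By (5), $\epsilon/\sqrt{1-\eta}\le h=O_\eta(\epsilon)$. In particular, $c\le k\exp(h^{-1/2})$ for small $\epsilon$.

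### B.3 The Proof of the Lower Bounds in Theorems 6 and 9

Rounding $\epsilon$ up to a power of two strengthens the conclusions and changes the threshold for $\log_2(c/k)$ by $O(L)$. So we assume that $L$ is an integer. Put
$$\rho=2+2/L,\qquad x_\ell=2\epsilon\rho^{\ell-1},\qquad b_\ell=2^{L-\ell-2},\qquad n_1=k,\qquad n_\ell=b_\ell n_{\ell-1}\quad(\ell\ge2).$$
Let $\Lambda$ be the largest index with $b_\Lambda\ge6L$. Then $b_\ell x_\ell\le e/4<3/4$ for $\ell\le\Lambda$, and
$$\log_2(n_\Lambda/k)=\sum_{\ell=2}^\Lambda(L-\ell-2)=\tfrac12L^2-O(L).$$

We use a layered template with empty level $0$. Level $\ell\ge1$ consists of $n_\ell$ copies of the block
$$\sqrt{\frac{x_\ell}{n_\ell}}\begin{bmatrix}0&1\\1&0\end{bmatrix},$$
and each copy contributes its first coordinate vector as one $f_t$. Then $f_s^TKf_t=0$ for all $s,t$. We have $\mu_\ell=2x_\ell$ and $q_\ell=2x_\ell^2/n_\ell$, so $q_{\ell+1}/q_\ell=\rho^2/b_{\ell+1}\le1/2$. Moreover,
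$$\|K_k\|^2\ge x_1=2\epsilon,\qquad\|K\|^2\le4x_\Lambda\le\frac1{2L}.$$

*Rigidity.* If $1\le j\le k$, then (13) gives $\Gamma_c(j)\ge j\gamma_1(1-4x_1)>0$.

Now let $f_j$ lie in a level $\ell\ge2$. The second bracket in (13) is positive, because
$$\sum_{i\ge\ell-1}q_i\le2q_{\ell-1}=\frac4{\rho^2}\,b_\ell x_\ell\,\gamma_\ell<\gamma_\ell .$$
For the first bracket we use
$$\sum_{1\le i\le\ell-2}x_i=\frac{x_{\ell-1}-x_1}{\rho-1},\qquad\gamma_\ell\sum_{i<\ell}n_i\le\frac{2\rho x_{\ell-1}}{b_\ell}\le\frac{x_{\ell-1}}L .$$
That bracket equals
$$x_{\ell-1}-\sum_{1\le i\le\ell-2}x_i-\gamma_\ell\sum_{i<\ell}n_i\ \ge\ \frac{x_1}{\rho-1}+x_{\ell-1}\Big(\frac2{L+2}-\frac1L\Big)\ \ge\ \epsilon .$$
So the template is $c$-rigid for every $c\le\nu$, and $\Gamma_c(j)\ge\epsilon$ whenever $j>k$.

*The error.* Let $c,r\le n_\Lambda$, and apply Lemma 12 with $c'=r$. The optimal columns and rows are unique, and $A$ is symmetric if $c=r$.

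Since $\|A\|^2<2$, a nearly optimal subset exceeds the optimal squared error by at most $\epsilon/4$. By Lemma 12(b), it therefore has at most $k$ ordinary members. For $j\le k$ we have $\operatorname{tr}\phi_j(K^2)\le2kq_1=16\epsilon^2$. Thus Lemma 12(c) gives $\|PAQ\|\le8\epsilon+o_N(1)$ for all nearly optimal $C$ and $R$. By (1),
$$\|A-CUR\|^2\ge\tau_k+2\epsilon-64\epsilon^2-o_N(1).$$
This exceeds $(1+\epsilon)\tau_k$, because $\tau_k\le1+1/(2L)+o_N(1)$. ∎

### B.4 The Proof of Theorem 7(2)

As before, we assume that $L$ is an integer. Put $\delta=4\epsilon$ and
$$\mu_\ell=\delta\,2^{\alpha_\ell},\qquad\alpha_\ell=7\cdot2^\ell-\ell-7 .$$
Then $\mu_0=\delta$ and $\mu_\ell=2^{\ell+5}\mu_{\ell-1}^2/\delta\ge64\mu_{\ell-1}$. Let $\Lambda$ be the largest index with $\mu_\Lambda\le\delta^{3/4}$, so that $\Lambda=\log_2L-O(1)$. Set
$$n_0=k,\qquad n_\ell=n_{\ell-1}/\mu_{\ell-1},\qquad x_\ell=4\mu_{\ell-1}\qquad(1\le\ell\le\Lambda).$$
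The $n_\ell$ are integers. Since $\sum_{\ell<\Lambda}\alpha_\ell\le\alpha_\Lambda\le L/4$,
$$\log_2(n_\Lambda/k)=\Lambda(L-2)-\sum_{\ell<\Lambda}\alpha_\ell=L\log_2L-O(L).$$

Level $0$ of the template is $\sqrt{\delta/k}\,I_k$. Level $\ell\ge1$ consists of $n_\ell$ copies of the following block and vector:
$$\sqrt{\frac{\mu_\ell}{n_\ell}}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad f=\begin{bmatrix}\sqrt{x_\ell/\mu_\ell}\\ \sqrt{1-x_\ell/\mu_\ell}\end{bmatrix}.$$
Thus $K$ is SPSD, $q_\ell=\mu_\ell^2/n_\ell$, and $\gamma_\ell=x_\ell/n_\ell=4q_{\ell-1}$.

*Rigidity.* For $\ell<\Lambda$ we have $q_{\ell+1}/q_\ell=\mu_{\ell+1}^2/\mu_\ell\le\sqrt\delta\le1/2$. So the second bracket in (13) is at least $2q_{\ell-1}>0$.

The first bracket is zero for $\ell=1$. For $\ell\ge2$, the $\gamma_i$ decrease by a factor of at least two at each level. The bracket is therefore at least
$$\frac{x_{\ell-1}}2-\sum_{i\le\ell-2}\mu_i=2\mu_{\ell-2}-\sum_{i\le\ell-2}\mu_i\ge0 .$$

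*The error.* Let $c\le n_\Lambda$, and apply Lemma 12 with $c'=c$. The matrix $A$ is SPSD, and its special columns are the unique optimal set. We have
$$\|\Pi_{0,c}K\Pi_{0,c}\|^2\le\sum_{\ell=1}^\Lambda\frac{x_\ell^2}{\mu_\ell}=\sum_{\ell=1}^\Lambda\frac{\delta}{2^{\ell+1}}\le\frac\delta2,\qquad\|K_k\|^2\ge\delta .$$
By (1) and Lemma 12(c), $\|A-CUC^T\|^2\ge\tau_k+2\epsilon-o_N(1)$ for every $U$. This exceeds $(1+\epsilon)\tau_k$, because $\tau_k\le1+2\delta^{3/4}+o_N(1)$. ∎

### B.5 The Proof of Theorem 8(2)

We use a diagonal template with
$$\delta=(L+3)\epsilon,\qquad\beta=\frac{\delta}{\ln(1/(3\delta))}=(1+o(1))\frac{\epsilon}{\ln2},\qquad g_t=\frac\beta{t+k}.$$

*Rigidity.* Put $y=\min\{j/a,1\}$. Since $\beta\le\delta$,
$$\frac{j}{1+k+\beta j}\ge\frac j{2k+\delta j}\ge\frac y{3\delta}.$$
By the concavity of the logarithm,
$$\sum_{t\le j}\psi_j(g_t)=\sum_{t\le j}\frac\beta{t+k+\beta j}\ge\beta\ln\Big(1+\frac y{3\delta}\Big)\ge y\beta\ln\Big(1+\frac1{3\delta}\Big)>y\delta\ge\frac{\delta j}{a+j}.$$
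So the template is $c$-rigid by (12).

*The error.* If $\log_2(c/k)\le(1-\eta)L/\epsilon$ and $\epsilon$ is small, then $\sum_tg_t\le\beta\ln(1+c/k)\le L$. Apply Lemma 12 with $c'=0$. Then $\tau_k\le L+1+o_N(1)$.

For small $\epsilon$ we have $k\max_tg_t\le\beta<3\epsilon/2$. By (2) and Lemma 12(d),
$$\|A-(P_*A)_k\|^2\ge\tau_k+\delta-\beta-o_N(1)\ge\tau_k+\big(L+\tfrac32\big)\epsilon-o_N(1)>(1+\epsilon)\tau_k. \qquad∎$$

## References

H. Arai, C. Maung, and H. Schweitzer. Optimal column subset selection by A-star search. In *AAAI*, 2015.

C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *SIAM Journal on Computing*, 46(2), 2017. arXiv:1405.7910.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014. arXiv:1103.0995.

A. Cortinovis and D. Kressner. Low-rank approximation in the Frobenius norm by column and row subset selection. *SIAM Journal on Matrix Analysis and Applications*, 41(4), 2020. arXiv:1908.06059.

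M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*, 2006.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012. arXiv:1104.1732.

M. W. Mahoney and P. Drineas. CUR matrix decompositions for improved data analysis. *Proceedings of the National Academy of Sciences*, 106:697–702, 2009.

Y. Shitov. Column subset selection is NP-complete. *Linear Algebra and its Applications*, 610, 2021.

G. W. Stewart. Four algorithms for the efficient computation of truncated pivoted QR approximations to a sparse matrix. *Numerische Mathematik*, 83, 1999.

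S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013. arXiv:1303.4207.

S. Wang, L. Luo, and Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. *Journal of Machine Learning Research*, 17, 2016. arXiv:1406.5675.

S. Wang, A. Gittens, and M. W. Mahoney. Scalable kernel k-means clustering with Nyström approximation: relative-error bounds. *Journal of Machine Learning Research*, 20, 2019. arXiv:1706.02803.
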